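# Complexity of Self-Preserving Competition with Randomized Policies in Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-preserving competition (Allen 2015), a team in a partially observable stochastic game seeks positive expected reward against every opposing policy under which the opponents also expect positive reward. The question was posed for deterministic policies. We determine its complexity for randomized policies, for finite horizons given in unary and every fixed pair of team sizes.

One against one is NEXP-complete, even if neither agent observes anything, whereas the question without self-preservation is in EXP. If teammates share random bits, the problem is NEXP-complete against one opponent and NEXP$^{\rm NP}$-complete against two or more. If agents randomize privately, every case other than one against one is complete for the real-arithmetic counterpart of the corresponding class. The one-against-one value can nevertheless be approximated in deterministic exponential time, without relaxing the opponent's constraint. Against two privately randomizing opponents, even coarse approximation is NEXP$^{\rm NP}$-hard.

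## Introduction

Partially observable stochastic games (POSGs) model agents that act over time with private information and possibly conflicting interests. When all agents share one reward, finite-horizon planning is NEXP-complete (Bernstein et al. 2002). Goldsmith and Mundhenk (2008) asked whether a team can secure positive expected reward against every policy of a second team, and proved this *all-out* question NEXP$^{\rm NP}$-complete.

All-out competition guards even against opponents who ruin themselves in order to do harm. Allen (2015) proposed guarding only against *self-preserving* opponents, whose own expected rewards are positive. That paper states that the new question is also NEXP$^{\rm NP}$-complete, for all team sizes. This suggests that neither self-preservation nor team size affects complexity.

Both questions concern deterministic policies. That restriction costs nothing under a common reward, but it matters in competition: a deterministic policy cannot even play matching pennies. Randomization also changes the meaning of self-preservation, because an opponent can finance a costly attack by mixing it with a profitable policy.

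We classify self-preserving competition under randomized policies, for unary horizons and all fixed team sizes. Provided that the classes involved are distinct, three conclusions follow.

- **Self-preservation adds complexity.** For one against one, the all-out question is in EXP and the self-preserving question is NEXP-complete. For one against two, the former is in co-NEXP and the latter is NEXP$^{\rm NP}$-hard.
- **Team sizes and the source of randomness matter.** Four classes occur, two of them defined by computation with real numbers.
- **Hardness needs no observations.** One against one remains NEXP-complete when both agents are blind. The deterministic question for such games is in $\Sigma_2^p$, since a policy is then a short string of actions.

The one-against-one problem is a linear program except for a single number, an exchange rate between the agents' rewards. We show that a small game can force the digits of this number to spell out an exponentially long certificate. The argument depends on very high precision. Our approximation algorithm shows that this is unavoidable unless EXP = NEXP. Against two privately randomizing opponents, hardness persists with almost the largest possible gap in the first agent's value.

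## Basic Definitions

### Partially Observable Stochastic Games

**Definition 1.** A *POSG* has a finite set of agents, a finite set of states, and a start state. Agent $i$ has finite sets $A_i$ of actions and $\Omega_i$ of observations. At each step the state and the joint action determine a distribution over the next state and the joint observation, and each agent collects a reward that depends on the transition. Probabilities and rewards are rational and listed in tables. The horizon $T$ is given in unary.

A *deterministic policy* maps an agent's observation sequences of length less than $T$ to actions. An agent is *blind* if $|\Omega_i|=1$. "Exponential" means at most $2^{\mathrm{poly}}$ in the input length.

A *randomized policy* is a distribution over deterministic policies. Equivalently, the agent randomizes at each step and remembers its own actions and observations.

Agents $1,\dots,k$ form the first team and agents $k+1,\dots,k+\ell$ the second. With *private coins*, the members of a team draw their deterministic policies independently. With *shared coins*, each team may use any joint distribution. The two teams always draw independently of one another. We write $EV_i(\sigma,\tau)$ for the expected total reward of agent $i$ under team policies $\sigma$ and $\tau$.

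**Definition 2.** A reply $\tau$ to $\sigma$ is *self-preserving* if $EV_j(\sigma,\tau)>0$ for all $j>k$. The *randomized self-preserving question* asks whether some randomized $\sigma$ satisfies both of the following.

- **(S1)** Some reply $\tau$ gives $EV_i(\sigma,\tau)>0$ for all $i\le k$.
- **(S2)** Every self-preserving reply $\tau$ gives $EV_i(\sigma,\tau)>0$ for all $i\le k$.

These are Allen's conditions, with all quantifiers ranging over randomized policies.

### Succinct Constraint Problems

The class NEXP$_{\mathbb R}$ consists of the languages of bit strings accepted in nondeterministic exponential time by a machine that can guess, add, subtract, multiply and compare real numbers at unit cost (Blum, Shub, and Smale 1989). Its only constants are 0 and 1. This class is also known as succ-$\exists\mathbb R$ (van der Zander, Bläser, and Liśkiewicz 2023; Bläser et al. 2024).

In NEXP$^{\rm NP}$ and NEXP$_{\mathbb R}^{\rm NP}$, the machine may also ask whether Boolean formulas are satisfiable. Queries are bit strings and may be exponentially long.

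A list is *succinct* if a polynomial-size circuit computes each entry from its index. Variables in such lists are named by bit strings of polynomial length.

**Claim 1.** Each language in the indicated class reduces in polynomial time to the indicated problem. Here $\Phi$ and $\Psi$ are succinct 3-CNF formulas, and $E$ is a succinct list of equations of the forms $u_a=1$, $u_a+u_b=u_c$ and $u_au_b=u_c$.

- (a) NEXP: is $\Phi(w)$ satisfiable?
- (b) NEXP$^{\rm NP}$: does some $w$ satisfy $\Phi$ and leave $\Psi(w,\cdot)$ unsatisfiable?
- (c) NEXP$_{\mathbb R}$: does $E$ have a nonnegative real solution?
- (d) NEXP$_{\mathbb R}^{\rm NP}$: does $E$ have a nonnegative solution that leaves $\Psi(w,\cdot)$ unsatisfiable? Here $w$ is a set of variables that $E$ forces into $\{0,1\}$.

The variables of $w$ can be recognized from their names.

*Proof.* These are the standard tableau constructions. They are succinct because, apart from the input row and the boundary, the same local constraints recur at every cell. This gives (a).

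For a real machine, control bits satisfy $b^2=b$. The outcome $y\ge0$ of a test is expressed by $y=v^2$, and $y<0$ by $yv^2=-1$, with $v$ fresh. Each local equation is multiplied by the control bit that activates it. Writing each variable as a difference of nonnegative ones, and naming intermediate sums and products, gives (c).

An oracle machine can guess the oracle's answers, verify the positive ones by guessing assignments, and leave all formulas answered negatively in a reserved part of its tape. Let $w$ include the final bits of that part. Let $\Psi$ be the tableau formula of a machine that reads these bits and guesses a satisfying assignment for one of the formulas. This gives (b) and (d). □

## Known Results and Proof Techniques

### Competitive POSGs

We use the *sequence form* (Koller, Megiddo, and von Stengel 1996). A team history lists the team's joint actions and observations so far, and ends with an action. A deterministic team policy is represented by the 0/1 vector that marks the histories consistent with it. A randomized policy is represented by the expectation of this vector. The vectors have exponential dimension, at most $D$, and

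$$EV_i(\sigma,\tau)=p(\sigma)^\top M_i\,q(\tau)\tag{1}$$

for rational matrices $M_i$ computable in exponential time. For a single agent, a linear function of $q(\tau)$ can be minimized by backward induction, using only additions and comparisons. Two-agent zero-sum games are solved by linear programs of exponential size.

The randomized all-out question is therefore in EXP for one against one. For one against many it is in co-NEXP. Indeed, by the minimax theorem and Carathéodory's theorem, a negative answer is witnessed by a mixture of $D+1$ deterministic opposing policies. Once these are guessed, finding the weights is a linear program.

For explicit zero-sum team game trees, Carminati et al. (2026) prove $\Delta_2^p$-completeness with shared coins, and $\Sigma_2^p$-completeness of approximation with private coins. Gimbert, Paul, and Srivathsan (2020) connect games of imperfect recall with polynomial optimization. Neither work restricts the opponent by its own reward.

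### Multiple Objectives and Parametric Programs

Condition (S2) is a disjunction of reward constraints. Chen et al. (2013) and Winkler and Weininger (2021) study such disjunctions in turn-based games of perfect information. The former prove NP-completeness for total rewards when the number of objectives is part of the input, and the weighting argument in Claim 2 follows theirs. Boveroux et al. (2026) prove NP-completeness for explicit linear programs whose matrix depends on one parameter.

Our reductions borrow three further ideas.

**Probabilities as variables.** A mixed strategy can hold the variables of an exponentially large linear program (Feigenbaum, Koller, and Shor 1995).

**One nonconvex constraint.** A single quadratic condition can force many variables to be Boolean (Pardalos and Vavasis 1991; Matsui 1996). Those reductions use coefficients whose length grows with the number of variables, which here is exponential. Claim 5 replaces them by a recurrence with constant coefficients. It uses the product bounds of McCormick (1976) and resembles the self-similar approximation of the square by Yarotsky (2017).

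**Separate questioning.** Two agents questioned separately can be held to one exponentially long assignment (Fortnow, Rompel, and Sipser 1994; Bernstein et al. 2002).

We also use one fact from real algebraic geometry (Basu, Pollack, and Roy 2006, Chapters 11–13).

**Sample points.** Fix $d$. Suppose a nonempty subset of $\mathbb R^d$ is defined by sign conditions on $s$ integer polynomials of degree at most $\Delta$ and coefficient length at most $\beta$. Then it contains an algebraic point with a real univariate representation of size polynomial in $\Delta$, $\beta$ and $\log s$. The sign of a polynomial at a point so represented is computable in polynomial time.

## New Results

**Theorem 1.** For fixed team sizes $k,\ell\ge1$ and unary horizon, the randomized self-preserving question is complete for the following class under polynomial-time many-one reductions.

| Team sizes | Shared coins | Private coins |
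|---|---|---|
| $k=1,\ \ell=1$ | NEXP | NEXP |
| $k\ge2,\ \ell=1$ | NEXP | NEXP$_{\mathbb R}$ |
| $k\ge1,\ \ell\ge2$ | NEXP$^{\rm NP}$ | NEXP$_{\mathbb R}^{\rm NP}$ |

Hardness holds with at most two actions per agent and a single final reward in $\{-1,0,1\}$ for each agent. For $\ell=1$ it holds with all agents blind.

For the quantitative version, take $k=1$ and scale the rewards so that all totals lie in $[-1,1]$. Let $v(\sigma)$ be the infimum of $EV_1(\sigma,\tau)$ over self-preserving replies, or 1 if there are none. The *self-preserving value* is $V=\sup_\sigma v(\sigma)$.

**Theorem 2.** Let the horizon be unary and the total rewards lie in $[-1,1]$.

- (a) For one against one and any $\varepsilon\in(0,1)$, a policy $\sigma$ and a number $f$ with $V-\varepsilon\le f\le v(\sigma)$ can be computed deterministically in time exponential in the game's size and polynomial in $1/\varepsilon$.
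- (b) For one against two with private coins and any fixed $\varepsilon\in(0,1)$, distinguishing $V\ge1-\varepsilon$ from $V=-1$ is NEXP$^{\rm NP}$-hard. This holds even if every policy has a self-preserving reply.

The proofs do not rely on the completeness theorems for deterministic competition.

### Upper Bounds

**Claim 2.** Take finitely many points $(a_c,b_c)\in\mathbb R\times\mathbb R^\ell$. The following are equivalent.

1. Every convex combination whose $b$-coordinates are all positive has positive $a$-coordinate.
2. There are $\mu\ge0$ and a probability vector $\nu$ such that $\mu a_c\ge\nu\cdot b_c$ for all $c$.

*Proof.* By scaling, the first statement fails exactly when the system $y\ge0$, $\sum_c y_ca_c\le0$, $\sum_c y_cb_c\ge\mathbf 1$ is feasible. By Farkas' lemma, this system is infeasible exactly when some $\mu\ge0$ and some nonzero $\nu\ge0$ satisfy the stated inequalities. Normalize $\nu$. □

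Hence, if the second team has shared coins or a single member, (S2) holds exactly when there are multipliers $(\mu_i,\nu_i)$ with

$$\mu_i\,EV_i(\sigma,\pi)\ \ge\ \sum_{j=1}^{\ell}\nu_{ij}\,EV_{k+j}(\sigma,\pi)\tag{2}$$

for all $i\le k$ and all deterministic second-team policies $\pi$. For one against one this reads $\mu EV_1\ge EV_2$, and $\mu$ is the exchange rate mentioned earlier.

**Lemma 1.** With shared coins, the question is in NEXP$^{\rm NP}$. It is in NEXP if $\ell=1$, and more generally if all members of the second team always receive the same observation.

*Proof.* Suppose $\sigma$ satisfies (S1) and (S2). By (1) and Carathéodory's theorem, we may assume that $\sigma$ mixes $D+1$ deterministic team policies, with weights $y$. Likewise, the reply in (S1) may be taken to mix $k+1$ deterministic policies. Fix all these policies. Collect the reply's weights and the multipliers of (2) in a vector $\theta$, whose dimension is constant.

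For each $\theta$, let $P(\theta)$ be the polytope of pairs $(y,\delta)$ such that:

- $y$ is a probability vector and $0\le\delta\le1$;
- every first-team agent gets at least $\delta$ against the reply described by $\theta$;
- all the inequalities (2) hold.

Its coefficients are affine in $\theta$. At the given $\theta$ it has a point, and hence a vertex, with $\delta>0$. Choose $D+2$ linearly independent constraints that are tight at this vertex. Cramer's rule gives their solution as rational functions $(y(\theta),\delta(\theta))$. These have exponential degree and coefficient length, and can be computed in exponential time by interpolation.

Consider the set of all $\theta$ that consist of valid weights and multipliers, make the determinant nonzero, and satisfy $\delta(\theta)>0$ and $(y(\theta),\delta(\theta))\in P(\theta)$. It is nonempty. It is defined by at most doubly exponentially many polynomials of exponential degree and coefficient length. It therefore contains a sample point of exponential size.

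The machine guesses the deterministic policies, the tight constraints and the sample point, and checks membership in this set. By Claim 2, any successful guess proves a positive answer. All conditions except (2) are checked directly. Whether some $\pi$ violates (2) is an NP query of exponential length.

If the second team has common observations, it acts as one agent choosing joint actions. Then (2) can be checked by backward induction. Each comparison is the sign of an exponential-size polynomial at the sample point, so no oracle is needed. □

With private coins, the set of replies is not convex and Claim 2 does not apply. Moreover, a real machine cannot hand its guessed policy to a Boolean oracle. We overcome the second difficulty with the decomposition of Frank and Tardos (1987). Replacing real data by discrete data for an NP oracle is also the theme of Fournier and Koiran (2000).

**Claim 3.** Let $X\in\mathbb R^K$ and let $H\ge2$ be an integer. There are $s\le K$, integer vectors $v_1,\dots,v_s$ with $\|v_t\|_\infty\le H^K$, and reals $\lambda_t>0$ such that the vectors $X_0=X$ and $X_t=X_{t-1}-\lambda_tv_t$ satisfy

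$$\|X_t\|_\infty\le\lambda_t/H\quad(1\le t\le s),\qquad X_s=0.$$

For any such decomposition and any integer vector $c$ with $\|c\|_1<H$, the sign of $c\cdot X$ is that of the first nonzero $c\cdot v_t$, or zero if there is none.

*Proof.* If $X_{t-1}\ne0$, let $Y=X_{t-1}/\|X_{t-1}\|_\infty$. Dirichlet's approximation theorem gives an integer $1\le q\le H^K$ and an integer vector $v_t$ with $\|qY-v_t\|_\infty\le1/H$. Put $\lambda_t=\|X_{t-1}\|_\infty/q$. The approximation is exact in coordinates where $Y$ is $0$ or $\pm1$. So the support shrinks at every step.

If $c\cdot v_t$ is the first nonzero product, then $c\cdot X=\lambda_t\,c\cdot v_t+c\cdot X_t$. The first term has magnitude at least $\lambda_t$, and the second has magnitude less than $\lambda_t$. If all the products vanish, so does $c\cdot X$. □

**Lemma 2.** With private coins, the question is in NEXP$_{\mathbb R}^{\rm NP}$. It is in NEXP$_{\mathbb R}$ if $\ell=1$.

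*Proof.* Apply Carathéodory's theorem to one agent at a time. Each first-team agent needs at most $D+1$ deterministic policies to preserve $p(\sigma)$. Given $\sigma$, each opponent needs at most $m=k+\ell+1$ deterministic policies to preserve the vector of all expected rewards.

The machine guesses $\sigma$ and a reply in this form, with real weights. It computes $p=p(\sigma)$ and checks (S1). If $\ell=1$, it guesses multipliers and checks (2) by backward induction.

For general $\ell$, let $Z$ list $m$ deterministic policies for each opponent. It determines a table of the $(k+\ell)m^\ell$ expected rewards against $\sigma$. After the matrices in (1) are scaled by a common denominator, each entry is an integer linear form in $p$.

The statement that some independent mixtures over $Z$ violate (S2) is a first-order formula over the reals in the table entries. This formula depends only on $k$ and $\ell$. By Tarski's quantifier elimination, it is equivalent to a fixed Boolean combination of sign conditions on integer polynomials of some constant degree $\Delta$.

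Let $X$ list all monomials of degree at most $\Delta$ in $p$. There are exponentially many. Each sign condition now concerns $c\cdot X$, for an integer vector $c$ computable from $Z$ in exponential time. We can compute a number $H$ of exponential length that exceeds every such $\|c\|_1$.

The machine guesses a decomposition of $X$ as in Claim 3 and verifies it with real arithmetic. The integer vectors $v_t$ have exponential total length and determine all the relevant signs. So whether some $Z$ yields a violation is a Boolean NP query. The machine accepts if the answer is no. □

### Lower Bounds and Completeness

A team can be enlarged by adding blind agents with one action and a teammate's reward. It therefore suffices to treat the smallest team sizes in each entry of the table.

In the following games, agent 1 is blind. At fixed steps its binary actions spell an $n$-bit *name* $h$, and its other actions are ignored. Its policy thus amounts to an arbitrary distribution $x=(x_h)$ on names.

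**Checks.** A *check* is an automaton of polynomial size that watches the actions and observations, and pays rewards in $\{-1,0,1\}$ at the end. A game is specified by a polynomial list of weighted checks. At the start, chance secretly selects one with probability proportional to its weight. The state holds this check, its memory and the time. Expected rewards are then the weighted sums of the checks' expected payments, divided by the total weight $W$.

A check can compare two strings whose bits appear interleaved. Checks can also enforce any polynomial-time condition on bits known to one agent. The agent writes the gate values of a circuit for the condition. There is one *gate check* for each gate, which compares the gate's value with its inputs, and one which requires output 1. Each remembers at most three bits. A play that passes every gate check is *certified*.

**Blocks.** A *column* is a pair of linear forms

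$$a(x)=\sum_{t=1}^r\alpha_tx_{h_t},\qquad b(x)=\sum_{t=1}^r\beta_tx_{h_t},\qquad \alpha_t,\beta_t\in\{-1,0,1\},$$

where $r$ is a sufficiently large constant. Names may repeat, so bounded integer coefficients are available. A *block* is a succinct list of columns. It *holds* at $x$ if a single $\mu\ge0$ satisfies $\mu a(x)\ge b(x)$ for all its columns.

The zero-sum column $(a,-a)$ imposes $a(x)\ge0$, whatever $\mu$ is. A block can therefore contain homogeneous linear inequalities and equations.

**Claim 4.** From a block one can construct in polynomial time a blind one-against-one POSG, the *block game*, with these properties.

1. Each column $(a,b)$ is realized by a deterministic reply with rewards $(a(x),b(x))/W$.
2. Every deterministic reply either realizes a column or gives $EV_1>0>EV_2$. Replies of the latter kind exist.

Consequently (S1) always holds, and (S2) holds exactly when the block holds at $x$.

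*Proof.* Agent 2 writes names $h_1,\dots,h_r$, interleaved with agent 1's name $h$. It then writes coefficients $\alpha_t,\beta_t$, a column index, and gate values certifying that these data describe the indexed column.

For each $t$, a check of weight 1 pays $(\alpha_t,\beta_t)$ if $h=h_t$. Each gate check has weight $r+1$ and pays $(1,-1)$ if it fails. All other payments are zero.

A certified reply realizes its column. In any other reply, a failed gate check outweighs all $r$ term checks. The last assertion follows from Claim 2. □

For example, identify the names with $0,\dots,N$, where $N=2^n-1$. Take the columns $\pm(x_h,x_{h+1})$ for $h<N$ and the equation $x_N=2x_0$. The only successful distribution has $x_h$ proportional to $2^{h/N}$. Algebraic numbers of exponential degree, as in Lemma 1, are therefore necessary.

The next claim lets one multiplier enforce exponentially many Boolean choices.

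**Claim 5.** Let $w_0,\dots,w_{N-1}\in[0,1]$. Suppose that $g_N=s_N=0$ and, for all $t<N$,

$$\begin{aligned}
4g_t&=g_{t+1}+3w_t,\\
16s_t&\ge s_{t+1}+9w_t,\\
16s_t&\ge s_{t+1}+9w_t+6(w_t+g_{t+1}-1).
\end{aligned}\tag{3}$$

If $s_0\le g_0^2$, then every $w_t$ is 0 or 1. Conversely, every Boolean $w$ extends to a solution with all values in $[0,1]$ and $s_0=g_0^2$.

*Proof.* Downward induction gives $g_t\in[0,1]$. For $w,g\in[0,1]$,

$$wg-\max(0,w+g-1)=\min\{wg,(1-w)(1-g)\}\le w(1-w).$$

For the inequality, use the first term of the minimum if $g\le1-w$, and the second otherwise. Since $16g_t^2=g_{t+1}^2+6w_tg_{t+1}+9w_t^2$, the constraints (3) imply

$$16(s_t-g_t^2)\ \ge\ (s_{t+1}-g_{t+1}^2)+9w_t(1-w_t)-6w_t(1-w_t).$$

Iterating gives

$$s_0-g_0^2\ \ge\ 3\sum_{t<N}16^{-t-1}\,w_t(1-w_t),$$

which proves the first assertion.

If $w_t$ is Boolean, then $w_t^2=w_t$ and $\max(0,w_t+g_{t+1}-1)=w_tg_{t+1}$. So $s_t=g_t^2$ satisfies (3). □

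To simulate the oracle, we let two opponents challenge the assignment held in $x$. Reserve a name $e$, and names $[y,0]$ and $[y,1]$ for each variable $y$ of $w$. Say that $x$ *encodes* a Boolean assignment $w$ if $x_e>0$ and, for every $y$,

$$x_{[y,w_y]}=x_e,\qquad x_{[y,1-w_y]}=0.$$

**Claim 6.** From $\Psi$ one can construct in polynomial time a one-against-two POSG, the *audit*, with $EV_2=EV_3=-EV_1$ and the following property. Suppose $x$ encodes $w$. If $\Psi(w,\cdot)$ is satisfiable, some deterministic reply gives $EV_1<0$. Otherwise every reply gives $EV_1\ge0$.

*Proof.* Agent 2 is privately shown a uniformly random $m$-bit clause index $j$. Agent 3 is then privately shown an independent, uniformly random $n$-bit variable name $y$, and answers with one bit. Interleaved with the bits of $y$, agent 1 writes $h$, and agent 2 writes $y_1,y_2,y_3,h_1,h_2,h_3$.

Agent 2 next writes truth values $v_1,v_2,v_3$, three flags, and gate values certifying that:

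- $y_1,y_2,y_3$ are the variables of clause $j$, and the values $v_t$ satisfy that clause;
- flag $t$ is set exactly when $y_t$ belongs to $w$, in which case $h_t=[y_t,1-v_t]$.

All checks have weight 1. Each of the following events has a check that pays agent 1 a reward of $+1$:

1. a given gate check fails;
2. for a given $t$, $y=y_t$ and agent 3's answer differs from $v_t$;
3. for a given $t$, flag $t$ is set and $h=h_t$.

One further check pays agent 1 a reward of $-1$ if $j$ and $y$ are all zeros and $h=e$. Thus $W\cdot EV_1$ is the sum of the probabilities of the listed events, minus $2^{-m-n}x_e$.

If $(w,z)$ satisfies $\Psi$, both opponents answer according to it. Every listed event then has probability zero, so $EV_1<0$.

Now suppose that $\Psi(w,\cdot)$ is unsatisfiable, and fix a deterministic reply. Agent 3's answers define an assignment $f$. If an event of the first two kinds occurs for some $(j,y)$, it has probability at least $2^{-m-n}$.

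Otherwise $f$ satisfies $\Psi$, and so disagrees with $w$ on a variable of some clause. An event of the third kind then has probability at least $2^{-m}x_e$. In either case $EV_1\ge0$. Averaging extends this to randomized replies. □

A *choice* between a block game and the audit is the game in which agent 2's first action selects which is played. Idle steps are inserted so that agent 1's name is read at the same times in both. Since agent 1 is blind, the same $x$ applies to both. In the block game, agent 3 is idle and receives agent 2's reward.

**Lemma 3.** The question is NEXP-hard for one against one with blind agents. It is NEXP$^{\rm NP}$-hard for one against two, with either kind of coins. In both reductions (S1) always holds, and:

- **(Y)** in positive instances, some $\sigma$ and $\mu\ge0$ satisfy $\mu EV_1\ge EV_2$ against every reply;
- **(N)** in negative instances, every $\sigma$ has a reply with $EV_1<0<EV_2$ in which only agent 2 randomizes.

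*Proof.* Start from Claim 1(a) or (b). Let the variables of $\Phi$ be $w_0,\dots,w_{N-1}$. Give $w_t$ the name $[t,1]$ and its complement $\bar w_t$ the name $[t,0]$. Give names also to all $g_t$ and $s_t$.

The variable with name $h$ is represented by $x_h/x_e$. Linear constraints are made homogeneous by writing $x_e$ for the constant 1. The block has zero-sum columns for:

- $x_h\le x_e$ for every name $h$, which forces $x_e>0$;
- $w_t+\bar w_t=1$, the boundary conditions $g_N=s_N=0$, and the constraints (3);
- the requirement that the literals of each clause of $\Phi$ sum to at least 1.

It has just two other columns:

$$(x_{g_0},\,x_{s_0})\qquad\text{and}\qquad(-x_e,\,-x_{g_0}).\tag{4}$$

This list is succinct. In case (a), use its block game. In case (b), use the choice between that game and the audit for $\Psi$. Claim 4 gives (S1).

For a positive instance, extend a witness $w$ by Claim 5. Let $x$ be proportional to the resulting values, with value 1 at $e$ and 0 at unused names. All the linear constraints hold, and $\mu=g_0$ satisfies both columns (4) with equality. In the audit, $EV_1\ge0\ge EV_2$. This proves (Y), which implies (S2).

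For a negative instance, take any $x$. If it violates a linear constraint, the corresponding column gives the reply required by (N). So assume that all linear constraints hold.

If $s_0>g_0^2$, agent 2 mixes the columns (4) in the ratio $1:\rho$. The rewards are a positive multiple of $(g_0-\rho,\ s_0-\rho g_0)$. For $\rho$ slightly greater than $g_0$, the first is negative and the second positive.

If $s_0\le g_0^2$, Claim 5 shows that $x$ encodes a Boolean assignment $w$ satisfying $\Phi$. In case (a) this is impossible. In case (b), $\Psi(w,\cdot)$ must be satisfiable, and Claim 6 supplies the reply. □

Private coins provide exponentially many multiplications. This is easiest to see when they belong to the first team.

**Lemma 4.** With private coins, the question is NEXP$_{\mathbb R}$-hard for two against one with blind agents.

*Proof.* Start from Claim 1(c). Use a block game whose names are pairs $(h,h')$. One teammate writes $h$, the other writes $h'$, and both receive the first reward. The available distributions on pairs are exactly the products $X_{h,h'}=x_hx'_{h'}$.

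Include the columns $(X_{e,e},X_{h,h'})$ for all pairs. They admit a multiplier exactly when $X_{e,e}>0$. Use zero-sum columns to impose $X_{h,e}=X_{e,h}$ for all $h$, and to translate the three kinds of equation in $E$ as

$$X_{a,e}=X_{e,e},\qquad X_{a,e}+X_{b,e}=X_{c,e},\qquad X_{a,b}=X_{c,e}.$$

If the block holds, then $u_h=x_h/x_e=x'_h/x'_e$ is a nonnegative solution of $E$. Conversely, given a solution, put $u_e=1$, take $x=x'$ proportional to $u$, and take $\mu$ sufficiently large. □

When the private coins belong to the opponents, the mechanism is different. They cannot finance one challenge with the proceeds of another without sometimes disagreeing about which challenge to make. Each challenge therefore gets its own multiplier.

**Lemma 5.** With private coins, the question is NEXP$_{\mathbb R}^{\rm NP}$-hard for one against two.

*Proof.* Start from Claim 1(d). Add a complement for each variable of $w$, and name these variables as in Claim 6. Form a succinct family of blocks:

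- one block of all columns $(x_e,x_h)$, which holds exactly when $x_e>0$;
- for each linear equation, a block of two zero-sum columns;
- for each equation $u_au_b=u_c$, the block with columns $\pm(x_e,x_a)$ and $\pm(x_b,x_c)$.

A block of the last kind says that $\mu x_e=x_a$ and $\mu x_b=x_c$ for some $\mu\ge0$. Hence all the blocks hold exactly when $x_e>0$ and $u=x/x_e$ solves $E$. In that case $x$ encodes the Boolean part $w$ of $u$.

Let $G_j$ be the choice between the game of block $j$ and the audit. Then (S2) holds in $G_j$ exactly when block $j$ holds and the audit gives $EV_1\ge0$ against every reply. Necessity follows by playing either part alone. For sufficiency, the block's multiplier also works in the audit. So the instance is positive exactly when one $x$ satisfies (S2) in every $G_j$.

We now combine these games. Agents 2 and 3 first write block indices simultaneously, observing nothing. If the indices differ, the final rewards are $(1,-1,-1)$. If both equal $j$, the game $G_j$ is played. The state need not store $j$: the block game's hidden check is drawn at the outset, and agent 2's index bits are inputs to its circuit. Disagreement ensures (S1).

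If (S2) holds in the combined game, it holds in each $G_j$, because both opponents may write $j$ with certainty.

Conversely, suppose it holds in each $G_j$, and fix a reply. Let $p_j$ and $q_j$ be the probabilities that agents 2 and 3 write $j$, and let $M=\sum_{j\ne j'}p_jq_{j'}$. Conditional on both writing $j$, they play a private-coin reply in $G_j$, with rewards $(a_j,b_j,b_j)\in[-1,1]^3$. Thus

$$EV_1=\sum_jp_jq_ja_j+M,\qquad EV_2=EV_3=\sum_jp_jq_jb_j-M.$$

Let the index $*$ maximize $p_jq_j$. For $j\ne *$,

$$p_jq_j\le\sqrt{p_jq_j\,p_*q_*}\le\tfrac12(p_jq_*+p_*q_j).$$

Summing gives $\sum_{j\ne*}p_jq_j\le M$. Therefore $EV_1\ge p_*q_*a_*$ and $EV_2\le p_*q_*b_*$.

If the reply is self-preserving, then $p_*q_*>0$ and $b_*>0$. By (S2) in $G_*$, we have $a_*>0$, and so $EV_1>0$. □

Lemmas 1–5 prove Theorem 1, since the two kinds of coins coincide for one against one. Lemmas 1 and 3 also give the following.

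**Corollary 1.** With shared coins and observations common to all agents, the question is NEXP-complete for every fixed pair of team sizes.

### Approximation

*Proof of Theorem 2(a).* Compute $\gamma=\min_\sigma\max_\tau EV_2(\sigma,\tau)$ by linear programming. If $\gamma\le0$, a minimizing $\sigma$ has no self-preserving reply, and we return it with $f=1$. Otherwise define the zero-sum values

$$F(\lambda)=\max_\sigma\min_\tau\,[EV_1(\sigma,\tau)-\lambda EV_2(\sigma,\tau)],\qquad\lambda\ge0.$$

Every $\sigma$ has a reply with $EV_2\ge\gamma$. So its replies with $EV_2>0$ are dense among those with $EV_2\ge0$, and linear programming duality gives

$$v(\sigma)=\max_{\lambda\ge0}\min_\tau\,[EV_1-\lambda EV_2].$$

A maximizing $\lambda$ satisfies $-1\le v(\sigma)\le1-\lambda\gamma$. Hence $V=F(\lambda^*)$ for some $\lambda^*\in[0,2/\gamma]$. Moreover, any policy $\sigma$ that is optimal for $F(\lambda)$ has $v(\sigma)\ge F(\lambda)$.

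The interval $[0,2/\gamma]$ may be doubly exponentially long, so we search it on a geometric grid, as in Papadimitriou and Yannakakis (2000). Evaluate $F$ at 0 and at all points $\varepsilon(1+\varepsilon/2)^j\le2/\gamma$, for $j\ge0$. Return the largest value and a policy attaining it.

If $\lambda^*\le\varepsilon$, then $F(0)\ge V-\varepsilon$. Otherwise the grid contains $t\lambda^*$ for some $t\in[1-\varepsilon/2,1]$. Under a policy optimal for $F(\lambda^*)$, every reply satisfies

$$EV_1-t\lambda^*EV_2=t(EV_1-\lambda^*EV_2)+(1-t)EV_1\ge tV-(1-t)\ge V-\varepsilon.$$

The algorithm solves $O(\varepsilon^{-1}\log(2/(\gamma\varepsilon)))$ zero-sum games. Since $\gamma$ is the optimum of a linear program of exponential size, $\log(1/\gamma)$ is at most exponential. □

*Proof of Theorem 2(b).* Fix a rational $\delta>0$ with $2\delta^2\le\varepsilon$. Agents 2 and 3 each begin by choosing *peace* or *fight*.

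- If both choose peace, the rewards are $(1,\delta,\delta)$. A self-preserving reply therefore always exists.
- If they disagree, the rewards are $(1,-1,-1)$.
- If both fight, the one-against-two game of Lemma 3 is played, with its rewards $(a,b,b)$ replaced by $(-1,b,-a)$.

In a negative instance, (N) gives every policy a self-preserving reply that always fights. So $V=-1$.

In a positive instance, take $\sigma$ and $\mu$ from (Y). Let $p$ and $q$ be the opponents' probabilities of choosing peace. Fighting contributes at most zero to $EV_2+\mu EV_3$. Every self-preserving reply therefore satisfies

$$0<\frac{EV_2+\mu EV_3}{1+\mu}\le\delta pq-p(1-q)-q(1-p).$$

This forces $1-p<\delta$ and $1-q<\delta$. The probability that both fight is then less than $\delta^2$, so $v(\sigma)\ge1-2\delta^2\ge1-\varepsilon$. □

## Conclusions and Future Work

We have determined the complexity of randomized self-preserving competition for unary horizons, all fixed team sizes, and both kinds of coins. A second opponent contributes an NP oracle. Private coins in a team of two or more contribute real arithmetic. Even two blind agents give a NEXP-complete problem, although the one-against-one value can be approximated by repeated calls to a zero-sum solver.

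Allen (2015) conjectured that common observations make deterministic all-out competition NEXP-complete for one against one and one against many. Corollary 1 establishes the analogous statement for randomized self-preserving competition with shared coins, including many against many. It does not address the deterministic conjecture itself.

Two cases are left open here. Lemma 2 needs a fixed number of agents to keep the degree of quantifier elimination constant, and the problem may be harder when that number is part of the input. Our reductions also rely on a hidden state, so they do not determine the complexity of fully observable games with randomized policies.

## References

Allen, M. 2015. Complexity of self-preserving, team-based competition in partially observable stochastic games. In *AAAI Fall Symposium on Sequential Decision Making for Intelligent Agents*.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

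Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4):819–840.

Bläser, M.; Dörfler, J.; Liśkiewicz, M.; and van der Zander, B. 2024. The existential theory of the reals with summation operators. In *ISAAC*.

Blum, L.; Shub, M.; and Smale, S. 1989. On a theory of computation and complexity over the real numbers. *Bulletin of the AMS* 21(1):1–46.

Boveroux, L.; Carvalho, M.; Lodi, A.; and Louveaux, Q. 2026. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.

Carminati, L.; Zhang, B. H.; Cacciamani, F.; Li, J.; Farina, G.; Gatti, N.; and Sandholm, T. 2026. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.

Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013. On stochastic games with multiple objectives. In *MFCS*.

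Feigenbaum, J.; Koller, D.; and Shor, P. 1995. A game-theoretic classification of interactive complexity classes. In *Structure in Complexity Theory*.

Fortnow, L.; Rompel, J.; and Sipser, M. 1994. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134(2):545–557.

Fournier, H., and Koiran, P. 2000. Lower bounds are not easier over the reals: Inside PH. In *ICALP*.

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7(1):49–65.

Gimbert, H.; Paul, S.; and Srivathsan, B. 2020. A bridge between polynomial optimization and games with imperfect recall. In *AAMAS*.

Goldsmith, J., and Mundhenk, M. 2008. Competition adds complexity. In *Advances in Neural Information Processing Systems 20*, 561–568.

Koller, D.; Megiddo, N.; and von Stengel, B. 1996. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14(2):247–259.

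Matsui, T. 1996. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9:113–119.

McCormick, G. P. 1976. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming* 10:147–175.

Papadimitriou, C. H., and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

Pardalos, P. M., and Vavasis, S. A. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1:15–22.

van der Zander, B.; Bläser, M.; and Liśkiewicz, M. 2023. The hardness of reasoning about probabilities and causality. In *IJCAI*.

Winkler, T., and Weininger, M. 2021. Stochastic games with disjunctions of multiple objectives. arXiv:2108.04604.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114.
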